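# A Short Proof of the Hardness of Minimum Inference from Nearly Complete Samples

Claude

*Autonomous unpublished manuscript*

We give a short proof of Angluin's theorem that, for each fixed $\epsilon>0$, deciding whether a machine with a given number of states agrees with an $x^\epsilon$-incomplete binary sample is $NP$-complete. We also shorten the proof of her theorem on smallest regular expressions, which concerns unrestricted binary samples.

## 1. Introduction

This paper concerns the search for a smallest finite-state machine that reproduces a given finite table of outputs. Two classical results, from Gold (1978) and Trakhtenbrot and Barzdin (1973), show that the difficulty depends on how much of the table is filled in.

**Theorem 1** (Gold). *Given a sample $S$ and a positive integer $t$, it is $NP$-complete to decide whether some machine with at most $t$ states agrees with $S$.*

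**Theorem 2** (Trakhtenbrot and Barzdin). *If $S$ labels exactly the nonempty strings up to some length, then a smallest machine agreeing with $S$ can be found in polynomial time.*

Angluin (1978) proved that the problem is already hard when, out of about $x$ strings, fewer than $x^\epsilon$ are left unlabelled. Her proof encodes satisfiability in a machine assembled from many trees. It pins down every state of that machine with a sample, and then attaches a preamble to obtain the required density.

In Section 3 we prove her theorem by a reduction from graph colouring, with one labelling rule and two short lemmas. The sample attaches a large fixed price in states to each colour, so the remaining states need only a rough upper bound and the structure of the machine never has to be determined. No preamble is needed. The only hardness result used is the $NP$-completeness of 3-colourability. In Section 4 we treat Angluin's theorem on regular expressions.

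The idea of a fixed price per colour is not ours. Dumitru, Yoshinaka, and Shinohara (2026), building on Zhang (2020), place a string $0^L$ between the name of a vertex and the name of an edge, so that each colour costs about $L$ states. Their $L$ exceeds the number of vertices, so a nearly complete sample containing their strings would be exponentially large. We follow their plan but replace $0^L$ by the strings $xx$, a textbook example of short strings that require many states.

Colouring has also been encoded in strings of logarithmic length. Kristensen and Miltersen (2006) charge a fixed price per colour in ordered binary decision diagrams for partial truth tables. Chalermsook, Laekhanukit, and Nanongkai (2014) obtain strong inapproximability for automata, using graph products and the inapproximability of the chromatic number. Labelling a pair of vertices 1 when they are equal and 0 when they are adjacent is a standard device. For Theorem 1 alone, a short proof for finite acceptors is given by Lingg, de Oliveira Oliveira, and Wolf (2024); it too uses long strings.

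## 2. Definitions

Let $U=\{0,1\}$, and let $\Lambda$ be the null string. We write $U^k$ for the strings of length $k$, and $U_1^K$ for those of length between 1 and $K$. Juxtaposition denotes concatenation, both of strings and of sets of strings.

A *sample* assigns a label 0 or 1 to each of finitely many nonempty strings, and is presented as a list. It is *$x^\epsilon$-incomplete* if its domain is $U_1^K-A$ for some $K$ and some set $A$ with $|A|<(2^{K+1})^\epsilon$.

A *machine* has a finite set $Q$ of states, an initial state, a transition function $\delta:Q\times U\to Q$, and an output function $\lambda:Q\times U\to U$. Its *size* is $|Q|$. On input $w$ from the initial state, $\delta(w)$ denotes the state reached and, for $w\ne\Lambda$, $\lambda(w)$ denotes the last output. Thus

$$\delta(w)=\delta(w')\quad\text{implies}\quad\lambda(wy)=\lambda(w'y)\quad\text{for all }y\neq\Lambda. \tag{1}$$

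The machine *accepts* $w$ if $\lambda(w)=1$. It *agrees with* a sample if $\lambda(w)$ is the label of $w$ for every labelled $w$.

The *residuals* of a set $L$ of strings are the sets $w^{-1}L=\{y:wy\in L\}$. A finite set $L$ of nonempty strings is accepted by its *residual machine*. This has the residuals of $L$ as states and $L$ as initial state, with $\delta(X,a)=a^{-1}X$, and $\lambda(X,a)=1$ iff $a\in X$.

*Regular expressions* are built from the letters 0 and 1 by concatenation, union $\vee$, and star. The *size* of an expression $E$ is its number of occurrences of letters, and $L(E)$ is the set it denotes. It *agrees with* a sample if $L(E)$ contains every string labelled 1 and no string labelled 0.

Graphs are undirected and have no loops. The chromatic number of $G$ is $\chi(G)$.

## 3. On Nearly Complete Samples

**Theorem 3** (Angluin). *Fix $\epsilon>0$. Given an $x^\epsilon$-incomplete sample $S$ and a positive integer $t$, it is $NP$-complete to decide whether some machine of size at most $t$ agrees with $S$.*

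*Proof.* If $t$ exceeds the total length of the labelled strings, the tree of their prefixes yields a suitable machine. Otherwise we can guess a machine of size at most $t$ and run it on the sample. So the problem is in $NP$.

For hardness we reduce from 3-colourability, which is $NP$-complete (Garey, Johnson, and Stockmeyer, 1976). Let $G$ be a graph. By adding isolated vertices, at most doubling their number, we may take its vertex set to be $V=U^k$ with $k\ge1$. Put

$$n=2^k,\qquad m=k+3,\qquad P=\{xx:x\in U^m\},$$

and let $N$ be the number of nonempty residuals of $P$. Since $x^{-1}P=\{x\}$ for each $x\in U^m$,

$$N\ge 2^m=8n. \tag{2}$$

The strings of $VPV$ all have length $\ell=2k+2m$. Fix an integer $r\ge\max(2,1/\epsilon)$ and put $K=r\ell$. Define a sample $S_G$ on $U_1^K$ by the following rule.

> For $u,v\in V$ and $z\in P$, the string $uzv$ is labelled 1 if $u=v$, labelled 0 if $u$ and $v$ are adjacent, and unlabelled otherwise. Every string of $U_1^K$ outside $VPV$ is labelled 0.

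At most $2^\ell<(2^{K+1})^\epsilon$ strings are unlabelled, so $S_G$ is $x^\epsilon$-incomplete. Since $2^K=(64n^4)^r$, the sample can be written down in polynomial time. We can also compute $N$ in polynomial time, by listing the residuals of $P$.

**Lemma 1.** *Every machine that agrees with $S_G$ has at least $\chi(G)N$ states.*

*Proof.* Choose strings $p_1,\dots,p_N$ giving the $N$ nonempty residuals of $P$. We claim that for all $u,v\in V$,

$$\delta(up_i)=\delta(vp_j)\quad\text{implies that } i=j \text{ and that } u,v \text{ are not adjacent.}$$

Take any $s$ with $p_is\in P$. The string $up_isu$ is labelled 1, so $\lambda(vp_jsu)=1$ by (1). Thus $vp_jsu$ is not labelled 0, although its length is at most $2\ell\le K$. By the labelling rule, $p_js\in P$ and $v$ is not adjacent to $u$. This shows $p_i^{-1}P\subseteq p_j^{-1}P$. The reverse inclusion follows by symmetry, so $i=j$, and the claim is proved.

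By the claim, each of the $N$ maps $u\mapsto\delta(up_i)$ is a proper colouring of $G$, and so takes at least $\chi(G)$ values. Also by the claim, no two of these maps share a value. ∎

**Lemma 2.** *If $G$ is $c$-colourable, then some machine with at most $cN+(2c+1)n$ states agrees with $S_G$ and accepts a finite set.*

*Proof.* Let $V_1,\dots,V_c$ be the colour classes, and put

$$L=V_1PV_1\cup\dots\cup V_cPV_c.$$

This finite set contains every string labelled 1 and no string labelled 0, so its residual machine agrees with $S_G$. We count the nonempty residuals $w^{-1}L$ according to the length of $w$.

(i) There are $n-1$ strings $w$ with $|w|<k$.

(ii) If $w=up$ with $u\in V_i$ and $|p|\le 2m$, the residual is $(p^{-1}P)V_i$. This gives at most $cN$ nonempty sets.

(iii) Any longer $w$ with a nonempty residual is $uzy$, with $u\in V_i$, $z\in P$, and $1\le|y|\le k$. The residual is $y^{-1}V_i$. This gives fewer than $2cn$ sets.

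Adding the empty residual gives the bound. ∎

Now take $t=4N-1$. If $G$ is 3-colourable, Lemma 2 and (2) give an agreeing machine of size at most $3N+7n<4N$. If it is not, Lemma 1 shows that every agreeing machine has size at least $4N$. This proves Theorem 3. ∎

The machine of Lemma 2 accepts a finite set, so we also recover Angluin's corollary on restricted machines.

**Corollary 1.** *For each fixed $\epsilon>0$, the problem of Theorem 3 remains $NP$-hard when the machine must belong to a prescribed class that includes all machines accepting finite sets.* ∎

## 4. On Regular Expressions

Here the samples are not required to be dense.

**Theorem 4** (Angluin). *Given a sample $S$ and a positive integer $t$, it is $NP$-complete to decide whether some regular expression of size at most $t$ agrees with $S$.*

We retain two of Angluin's devices: a single positive example, and negative examples made by repeating a factor of it. The next lemma replaces her analysis of a minimum expression. Mascle, Fijalkow, and Lagarde (2023) use a normalisation in the same spirit for temporal formulas with one positive example.

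**Lemma 3.** *Let $w\in L(E)$. There are a factorisation $w=w_1\cdots w_r$, with $r$ at most the size of $E$, and sets $B_1,\dots,B_r$ with $B_1\cdots B_r\subseteq L(E)$, such that for each $i$ either $w_i$ is a letter and $B_i=\{w_i\}$, or $B_i=\{w_i\}^*$.*

In the second case we call the factor $w_i$ *starred*.

*Proof.* Use induction on $E$. The case of a letter is immediate. For a union, use a branch that generates $w$. For a concatenation, split $w$ accordingly and join the two factorisations. If $E=F^*$, then $\{w\}^*\subseteq L(E)$, so take $w$ itself as a single starred factor. ∎

*Proof of Theorem 4.* Let $d$ be the total length of the labelled strings. If $t>d$, the answer is yes: take the union of the strings labelled 1, or $0^{d+1}$ if there are none. Otherwise guess an expression of size at most $t$ with no star applied directly to a star. It has $O(t)$ symbols, and agreement can be tested in polynomial time (Aho, Hopcroft, and Ullman, 1974). So the problem is in $NP$.

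For hardness, let $G$ be a graph on $\{1,\dots,n\}$ and let $1\le h\le n$. Deciding whether $G$ has an independent set of at least $h$ vertices is $NP$-complete (Karp, 1972, applied to the complement graph).

Put $q=(011)^n$, and call the $i$th occurrence of $11$ in $q$ *block $i$*. Label $q$ with 1, and label with 0

(a) each string $wxxy$ such that $q=wxy$ and $x$ contains a 0;

(b) for each edge $\{i,j\}$, the string obtained from $q$ by deleting blocks $i$ and $j$.

Take $t=3n-h$. This instance can be built in polynomial time.

Suppose $I$ is independent and $|I|\ge h$. Let $E=E_1\cdots E_n$, where $E_i=0(1)^*$ for $i\in I$ and $E_i=011$ otherwise. Then $E$ has size $3n-|I|\le t$ and generates $q$. Every string it generates has exactly $n$ zeros, which excludes the strings (a). It generates the string (b) for $\{i,j\}$ only if both $i$ and $j$ lie in $I$, which is impossible for an edge. So $E$ agrees with the sample.

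Conversely, suppose $E$ agrees with the sample and has size at most $t$. Apply Lemma 3 to $q$. A starred factor can be doubled without leaving $L(E)$, so by (a) it contains no 0. Hence every factor has length at most one, except for starred factors that are whole blocks. Let $I$ be the set of indices of these blocks. Then

$$3n=|q|\le r+|I|\le 3n-h+|I|,$$

so $|I|\ge h$. Any two starred factors can be deleted without leaving $L(E)$, so by (b) the set $I$ is independent. ∎

The expression built from $I$ uses no union, which gives Angluin's corresponding corollary.

**Corollary 2.** *The problem of Theorem 4 remains $NP$-hard when the expression must belong to a prescribed class that includes all expressions without $\vee$.* ∎

## 5. Remarks and Conclusions

The proof of Theorem 3 applies, with the same $t$, to deterministic automata with accepting states. Property (1) holds for acceptance, and in the residual machine one declares a state accepting when it contains $\Lambda$.

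Theorem 3 also holds when all unlabelled strings must have the maximum length $K$. Keep $K$, replace $P$ by $P\,0^{K-\ell}$, and let $N$ count the nonempty residuals of this new set. The number of unlabelled strings is unchanged, and (2) still holds. Lemma 2 holds with $2m$ replaced by the new common length. In Lemma 1, assume by symmetry that $|p_j|\le|p_i|$, so that $vp_jsu$ has length at most $K$. The conclusion that $p_js$ lies in the new set forces $|p_j|=|p_i|$, and the argument finishes as before.

Finally, Lemmas 1 and 2 place the minimum size of a machine agreeing with $S_G$ between $\chi(G)N$ and $2\chi(G)N$. Zuckerman (2007) proved that for each $\eta>0$ it is $NP$-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\eta}$. Hence, for each fixed $\epsilon>0$, no polynomial time algorithm approximates the minimum size for $x^\epsilon$-incomplete samples within a constant factor, unless the classes P and NP coincide.
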